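# Approximating k-anonymity and l-diversity against neighborhood attacks: a quadratic gap for edge addition

Claude

*Autonomous unpublished manuscript*

**Abstract** A social network is k-anonymous against neighborhood attacks if the neighborhood of every vertex is isomorphic to those of at least k − 1 other vertices. Zhou and Pei proved that reaching this state with the fewest added edges is NP-hard, by a reduction that uses vertex labels. We determine the approximability of the problem. For every fixed k ≥ 2 there is a constant c > 0 such that, for every ε > 0, it is NP-hard to tell whether an unlabeled network on n vertices needs at most n^ε added edges or more than cn². In the second case, any cn² added edges leave more than cn vertices uniquely identifiable. Telling s added edges from more than cn² is also W[1]-hard with parameter s. Hence, unless FPT = W[1], no polynomial-time algorithm improves the O(n²) ratio of publishing the complete graph by a computable, nondecreasing and unbounded factor. The same lower bounds hold for l-diversity, for every fixed l ≥ 2, with only l sensitive values.

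**Keywords** Privacy · Social network · k-Anonymity · l-Diversity · Hardness of approximation

## 1 Introduction

An adversary who knows how the friends of a victim are linked to each other may find the victim in a published network, even when all names are removed. Zhou and Pei [19,20] called this a neighborhood attack. They proposed adding edges until every neighborhood occurs at least k times, proved that minimizing the number of added edges is NP-hard, and gave a heuristic whose worst-case output is a complete graph. Can an efficient method guarantee anything better than the complete graph?

### 1.1 Motivation example

Consider four people with two friendships, Ann–Ben and Ben–Cat. The fourth person, Dan, has no friends. Ben and Dan can each be recognized from their neighborhoods.

Adding all four missing edges hides them, but destroys the data. Adding only Cat–Dan hides them too. Ann and Dan then have one friend each, while Ben and Cat each have two friends who do not know each other.

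On n vertices, the first remedy can cost about n²/2 edges even when one edge would do. We show that finding any solution of subquadratic cost is hard even when a very cheap one exists.

### 1.2 Challenges

A quadratic gap raises three difficulties that do not occur in a proof of NP-hardness.

The first is that small gadgets can be erased. Two vertices can be given isomorphic neighborhoods with O(n) edges, by joining both to everything. We therefore enforce each constraint with Ω(n) vertices.

The second is that these vertices must not be able to hide among each other. We need Ω(n) explicit neighborhoods, most of which stay distinguishable after Ω(n²) edges are added.

The third is amplification. An isomorphism sends one unwanted edge to just one other edge, so n comparisons charge it at most n times. We charge it Ω(n²) times in two stages. An unwanted edge forces Ω(n) added edges at one vertex, and such a vertex forces Ω(n) other vertices to be equally expensive.

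### 1.3 Contributions and organization

For every fixed k ≥ 2, we give a deterministic reduction to k-anonymity by edge addition in unlabeled networks. Its yes-instances need very few edges and its no-instances need Ω(n²). It rules out the ratio $n^{2-\varepsilon}$ in polynomial time unless P = NP. Unless FPT = W[1], it also rules out the ratio $n^2/g(n)$ for every computable, nondecreasing, unbounded $g$. The gap remains if the output need only be 2-anonymous, and even if a small constant fraction of the vertices may stay exposed.

Section 2 defines the problems and states the results. Section 3 reviews earlier work. Sections 4 and 5 give the reductions for k-anonymity and l-diversity, and Sect. 6 concludes.

## 2 Problem definition

### 2.1 Preliminaries

Graphs are simple and unlabeled, which is the special case of the model in [20] where all vertices carry one label. The *neighborhood* $Neighbor_G(u)$ is the subgraph induced by the neighbors of $u$. A vertex is *unique* if no other vertex has an isomorphic neighborhood. We write $[r]=\{1,\dots,r\}$.

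We reduce from *Partitioned Subgraph Isomorphism* (PSI).

**Instance:** a graph $H$ with $h\ge1$ edges and no isolated vertex, a graph $F$, and a coloring $\chi:V(F)\to V(H)$.

**Question:** can one choose $v_i\in\chi^{-1}(i)$ for all $i\in V(H)$ so that $v_iv_j\in E(F)$ whenever $ij\in E(H)$?

PSI contains Multicolored Clique, so it is NP-hard, and W[1]-hard with parameter $h$ [9]. Marx [15] proved that, under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(h)\,|V(F)|^{o(h/\log h)}$ for any function $f$.

### 2.2 k-Anonymity in social networks

A graph is *k-anonymous* if every isomorphism type of neighborhood that occurs in it occurs at least $k$ times. For a graph $G$ on $n\ge k$ vertices, let $\mathrm{opt}_k(G)$ be the least number of edges whose addition makes $G$ k-anonymous.

An algorithm has *ratio* $\alpha$ if it always achieves k-anonymity with at most $\alpha\cdot\max\{1,\mathrm{opt}_k(G)\}$ added edges. The maximum spares the algorithm the isomorphism tests needed to detect $\mathrm{opt}_k(G)=0$, and it only strengthens our lower bounds. Publishing the complete graph has ratio at most $\binom n2$.

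**Theorem 1** (Complexity of approximating k-anonymity) *For every integer $k\ge2$ there is a constant $c=c(k)>0$ for which the following promise problem has properties (a)–(c).*

**Instance:** *an unlabeled graph $G$ on $n$ vertices and an integer $1\le s\le cn^2$, such that either*

- *(Y) $\mathrm{opt}_k(G)\le s$, or*
- *(N) every graph obtained from $G$ by adding at most $cn^2$ edges has more than $cn$ unique vertices.*

**Question:** *does (Y) hold?*

*(a) For every fixed $\varepsilon>0$, the problem is NP-hard even when $s\le n^\varepsilon$.*

*(b) It is W[1]-hard with parameter $s$.*

*(c) Under ETH, it cannot be solved in time $f(s)\,n^{o(s/\log s)}$ for any $f$.*

The proof is in Sect. 4.

**Corollary 1** (Approximation ratios) *Fix $k\ge2$.*

*(a) Unless P = NP, no polynomial-time algorithm has ratio $n^{2-\varepsilon}$ for a constant $\varepsilon>0$, or additive error at most $cn^2/2$.*

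*(b) Unless FPT = W[1], no polynomial-time algorithm has ratio $n^2/g(n)$ for a computable, nondecreasing, unbounded function $g$.*

*(c) Given an integer $1\le q\le n^2$, ratio $n^2/q$ is attainable with $n^{O(q)}$ steps and isomorphism tests. Under ETH, it is not attainable in time $f(q)\,n^{o(q/\log q)}$.*

*Proof* In case (N), every solution has more than $cn^2$ added edges. So an algorithm that adds at most $cn^2$ edges in case (Y) decides the promise problem.

For (a), both kinds of algorithm do so when $s\le\min\{n,n^{\varepsilon/2}\}$ and $n$ is large. For (b), the algorithm does so when $g(n)\ge s/c$. Otherwise $n$ is bounded by a computable function of $s$, and exhaustive search applies.

For the lower bound in (c), take $q=\lceil s/c\rceil$. For the upper bound, try all sets of at most $q$ new edges in order of size, and output the complete graph if none works. □

### 2.3 l-Diversity in social networks

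Now let each vertex also carry a sensitive value, which is ignored when neighborhoods are compared. Following [20], the graph is *l-diverse* if, in each class of vertices with isomorphic neighborhoods, no value is carried by more than a fraction $1/l$ of the class.

**Theorem 2** (Complexity of approximating l-diversity) *For every fixed $l\ge2$, Theorem 1 and Corollary 1 hold with l-diversity in place of k-anonymity, on instances with exactly $l$ sensitive values, each carried by $n/l$ vertices.*

The proof is in Sect. 5.

## 3 Related work

The closest result is Theorem 1 of Zhou and Pei [20]. The text before that theorem announces the unlabeled case, but the reduction uses vertex labels to represent the columns of a table. It starts from relational k-anonymity, which is NP-hard for $k\ge3$ [16] and APX-hard [6]. The relational problem is polynomial for $k=2$ [5] and has a constant-factor approximation for each fixed $k$ [16]. It thus offers neither the case $k=2$ nor a growing gap.

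Chester et al. [7] proved NP-completeness for anonymizing edge-labeled graphs and derived the hardness of several other models, including neighborhood anonymity. These results concern exact optimization. De Jong et al. [8] formulated partial anonymization, in which only a given fraction of the vertices must be protected. Condition (N) covers its edge-addition version for fractions close to one. We know of no earlier superconstant lower bound on the ratio for neighborhood anonymity by edge addition.

More is known about degree anonymity [13]. Hartung et al. [11] proved NP-hardness and W[1]-hardness for edge addition, and Bazgan et al. [3] proved inapproximability for deletion variants. Degree anonymity is a weaker requirement, and these results do not imply ours.

Several of our tools adapt known ideas.

- Permitting only certain new edges and then making all others expensive is the plan used by Bliznets et al. [4] for H-free modification problems.
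- The matrix in Lemma 1 is a variant of the robustly self-ordered graphs of Goldreich and Wigderson [10].
- Identifying vertices by their adjacency to a few anchors goes back at least to Babai et al. [2].
- Analyzing a map between blown-up graphs through a decomposition into permutations appears in Pikhurko [17].
- Lemma 3 is a simple case of independence covering [14], obtained from the standard linear construction of limited independence [1].

What is new is the system of neighborhood tests built from these tools, and its two-stage amplification.

## 4 A reduction for k-anonymity

In this section we prove the following statement.

**Theorem 3** (Reduction) *For every fixed $k\ge2$ there are a constant $c>0$ and a deterministic algorithm with the following property. Given a PSI instance and an integer $n_{\min}$, it outputs a graph $G$ on $n\ge n_{\min}$ vertices, in time polynomial in the instance size and $n_{\min}$. If the instance has a solution, then $\mathrm{opt}_k(G)\le2k^2h$. Otherwise (N) holds.*

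Theorem 1 follows from the three hardness results for PSI. Take $s=2k^2h$, and take $n_{\min}$ to be a polynomial in $s$ large enough that $s\le\min\{n^\varepsilon,cn^2\}$.

We may delete the edges of $F$ whose end colors are not adjacent in $H$. Write $V_F=V(F)$ and $E_F=E(F)$. The members of $K=V_F\cup E_F$ are called *items*, and $t=|K|$. The *color* of an edge $vv'$ is the edge $\chi(v)\chi(v')$ of $H$.

We may assume that every vertex and edge of $H$ is the color of some item. Otherwise the answer is no, and we substitute a fixed no-instance with this property.

Fix the constants
$$\Lambda=10^8,\qquad \lambda=\frac1{100k},\qquad \rho=100(2\Lambda+45)k,\qquad c=\frac{\lambda^2}{32\rho^2k^2}.$$
Let $d$ be the least integer with $2^d\ge\max\{100t,n_{\min}\}$ that exceeds a sufficiently large constant depending on $k$. Put
$$N=2^{2d-1},\qquad L=24d,\qquad r=\lceil16\ln L\rceil .$$
Then $N$ is polynomial in $t+n_{\min}$. Moreover, $N\ge\max\{100t,n_{\min},L,r\}$ and $3\rho N\le2^{3d}$.

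### 4.1 Coding

We use Hoeffding's bound [12]: among $q$ independent fair bits, fewer than $q/4$ are ones with probability at most $e^{-q/8}$. Distances between words are Hamming distances.

**Lemma 1** (Base matrix) *In time polynomial in $N$, one can find a symmetric binary $r\times r$ matrix $R$ with zero diagonal such that:*

1. *every row has at least $r/4$ ones;*
2. *if $\pi,\pi'$ are permutations of $[r]$ and $\pi$ moves at least $r/100$ points, then $R_{ij}\ne R_{\pi(i)\pi'(j)}$ for at least $10^{-4}r^2$ pairs $(i,j)$.*

*Proof* Choose one fair bit for each unordered pair of distinct indices. The first property fails with probability $o(1)$ as $r$ grows.

Fix $\pi,\pi'$ as in the second property. Consider the pairs $(i,j)$ with $\pi(i)\ne i$ and $j\notin\{i,\pi(i),\pi'^{-1}(\pi(i))\}$. There are at least $r^2/200$ of them, and each compares two different random bits. Each bit takes part in at most four comparisons. Greedily, we can therefore select $q\ge r^2/1400$ comparisons that share no bit.

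The selected comparisons have independent fair outcomes. With probability at least $1-e^{-q/8}$, at least $q/4\ge10^{-4}r^2$ of them show a difference. Since $(r!)^2e^{-r^2/11200}=o(1)$, the matrix exists for large $r$. Exhaustive search takes time $2^{O(r^2)}=2^{O(\log^2d)}$. □

A *slot* is a pair $(j,\beta)\in[3L]\times\mathbb F_2$.

**Lemma 2** (Codes) *In time polynomial in $N$, one can find:*

1. *a linear map $\mathrm{enc}:\mathbb F_2^{3d}\to\mathbb F_2^L$ under which distinct inputs have images at distance at least $L/4$;*
2. *a signature in $\{0,1\}^r$ for each slot, at distance at least $r/4$ from all other signatures, from all rows of $R$, and from the zero word.*

*Proof* For the first part, choose $3d$ basis vectors in turn, each at distance at least $L/4$ from the span of the previous ones. The excluded fraction of words is at most $2^{3d}e^{-L/8}<1$.

For the second part, choose the signatures in turn. The excluded fraction is at most $(6L+r+1)e^{-r/8}\le(6L+r+1)/L^2<1$. Both searches take time $2^{O(d)}$. □

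Shorter inputs to enc are padded with zeros. For $z=(z^{(1)},z^{(2)})\in\mathbb F_2^d\times\mathbb F_2^d$, put
$$w(z)=\big(\mathrm{enc}(z^{(1)}),\mathrm{enc}(z^{(2)})\big)\in\mathbb F_2^{2L}.$$
This map is linear, and distinct inputs have images at distance at least $L/4$.

Let $P$ and $Q$ be the sets of vectors in $\mathbb F_2^{2d}$ with first bit 0 and 1, respectively. Each has $N$ members. Identify the items with distinct vectors so that:

- two items have the same first half $z^{(1)}$ exactly when they have the same color;
- items in $V_F$ begin with 01, and items in $E_F$ begin with 1.

Thus $V_F\subseteq P$ and $E_F\subseteq Q$. Put $Q_0=Q\setminus E_F$. For $a\in P$, define
$$S_a=\{v\in V_F: a\cdot v=1\},\qquad Z_a=\{e\in E_F:\ e\text{ has no end in }S_a\text{ and }e+a\in Q_0\}.$$

**Lemma 3** (Separation) *Every $e\in E_F$ lies in $Z_a$ for at least $N/4-t$ values of $a$. If $v\in V_F$ is not an end of $e$, then $v\in S_a$ and $e\in Z_a$ hold together for at least $N/8-t$ values of $a$.*

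*Proof* Any two or three distinct vectors beginning with 01 are linearly independent. Since their first bit is zero, their inner products with a uniform $a\in P$ are independent fair bits. The requirement $e+a\in Q_0$ excludes at most $t$ further values of $a$. □

### 4.2 Constructing the social network

#### 4.2.1 Elements and sensors

The *template* $T=\{\hat x:x\in K\}$ is a disjoint copy of $K$ with the same colors. Fix one *representative* of each color in $T$. For every edge $ij$ of $H$, join the representative of color $ij$ to those of colors $i$ and $j$. These are the $2h$ *template edges*.

The members of $P\cup Q\cup T$ are called *elements*. A *sensor* has a slot and contains some elements. There are $20L$ sensors, of three kinds.

- For $j\le2L$ and $\beta,\sigma,\sigma'\in\mathbb F_2$, the sensor $\mathrm{name}(j,\beta,\sigma,\sigma')$ has slot $(j,\beta)$. It contains the $z\in P$ with $w(z)_j+\sigma=\beta$, the $z\in Q$ with $w(z)_j+\sigma'=\beta$, and all of $T$.
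- For $j\le L$ and $\beta\in\mathbb F_2$, the sensor $\mathrm{temp}(j,\beta)$ has slot $(j,\beta)$. It contains the $\hat x\in T$ with $w(x)_j=\beta$, and all of $P\cup Q$.
- For $2L<j\le3L$ and $\beta\in\mathbb F_2$, the sensor $\mathrm{tag}(j,\beta)$ has slot $(j,\beta)$ and contains nothing.

For $a,b\in P$, let
$$\Sigma(a,b)=\{\mathrm{name}(j,\beta,w(a)_j,w(b)_j):j\le2L,\ \beta\in\mathbb F_2\}.$$
Let $\Sigma_0=\Sigma(0,0)$, and let $\Sigma_{\rm col}$ consist of the sensors of $\Sigma_0$ with $j\le L$. Let $\Sigma_T$ consist of all sensors $\mathrm{temp}(j,\beta)$. Within each collection the slots are distinct.

The *view* of an element under a collection is the set of slots of those sensors in the collection that contain it. A view is *full* if it consists of all slots of the collection. For a word $\omega$, write $\langle\omega\rangle$ for the set of all pairs $(j,\omega_j)$. By linearity, the views are as follows.

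| Collection | $z\in P$ | $z\in Q$ | $\hat x\in T$ |
|---|---|---|---|
| $\Sigma(a,b)$ | $\langle w(z+a)\rangle$ | $\langle w(z+b)\rangle$ | full |
| $\Sigma_{\rm col}$ | $\langle\mathrm{enc}(z^{(1)})\rangle$ | $\langle\mathrm{enc}(z^{(1)})\rangle$ | full |
| $\Sigma_T$ | full | full | $\langle\mathrm{enc}(x^{(1)})\rangle$ |

Translation by a member of $P$ permutes $P$ and permutes $Q$. Hence, under $\Sigma(a,b)$, a view that is not full determines its element.

#### 4.2.2 Tests

A *test* has a left and a right side. Each side consists of a sensor collection and a set of *visible* elements. There are $3N$ tests, three for each $a\in P$.

| Test | Left sensors | Left visible | Right sensors | Right visible |
|---|---|---|---|---|
| $A_a$ | $\Sigma_0$ | $V_F\cup Q_0$ | $\Sigma(a,0)$ | $(V_F+a)\cup Q_0$ |
| $B_a$ | $\Sigma_0$ | $S_a\cup Z_a$ | $\Sigma(0,a)$ | $S_a\cup(Z_a+a)$ |
| $C_a$ | $\Sigma_{\rm col}$ | $K$ | $\Sigma_T$ | $T$ |

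The $N$ tests $C_a$ are identical, and they demand a copy of the template among the items. The tests $B_a$ turn a false incidence between $v$ and $e$ into many edges from $v$ to $Q_0$. The tests $A_a$ make that too expensive.

The two sides of a test use the same slots, and visible elements never have full views. Also, $|\langle\omega'\rangle\setminus\langle\omega\rangle|$ is the distance between $\omega$ and $\omega'$. The table of views therefore gives the following.

**Property 1** (Views) Let $\Omega$ be the view of a visible element on one side of a test. Let $\Omega'$ be the view of any element under the sensors of the other side. If $|\Omega'\setminus\Omega|<L/4$, then $\Omega'=\Omega$.

#### 4.2.3 The graph

Put $M=k\lceil\Lambda N/r\rceil$ and $m=k\lceil N/L\rceil$. The graph $G$ has four kinds of vertices, and only the edges listed here.

1. **Base vertices.** There are blocks $W_1,\dots,W_r$ of size $M$, with union $W$. Blocks $W_i$ and $W_j$ are completely joined when $R_{ij}=1$.
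2. **Sensor vertices.** Each sensor has a block of $m$ vertices. It is completely joined to $W_i$ when bit $i$ of the signature of its slot is 1.
3. **Element vertices.** Each element has a block of $k$ *copies*. This block is completely joined to the blocks of all sensors containing the element. The blocks at the two ends of a template edge are completely joined.
4. **Testers.** Each test has $\rho$ *groups*, each with one left tester and $k-1$ right testers. The $3\rho N$ groups receive distinct *tags* in $\mathbb F_2^{3d}$. A tester with tag $\tau$ is adjacent to all of $W$ and to the blocks of $\mathrm{tag}(2L+j,\mathrm{enc}(\tau)_j)$ for $j\in[L]$. It is also adjacent to the blocks of the sensors and visible elements on its side of the test.

Let $Y$ be the set of sensor and element vertices. Then
$$kN\le Lm\le2kN,\qquad |Y|\le43kN,\qquad \Lambda kN\le|W|\le2\Lambda kN. \tag{1}$$
There are $3\rho kN$ testers, so $N\le n\le4\rho kN$. The construction takes polynomial time.

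Each vertex is adjacent to all or none of each $W_i$, and so has a *base pattern* in $\{0,1\}^r$. For the four kinds of vertices, this pattern is a row of $R$, a signature, the zero word and the all-ones word, respectively. In particular, every vertex other than an element vertex has at least $|W|/4$ neighbors in $W$.

### 4.3 Anonymizing a yes-instance

**Lemma 4** (Completeness) *If the PSI instance has a solution, then one can add $2k^2h$ edges so that the neighborhoods within each block are isomorphic, as are those within each group. In particular, $\mathrm{opt}_k(G)\le2k^2h$.*

*Proof* Let $(v_i)$ be a solution. For each edge $ij$ of $H$, completely join the block of the item $v_iv_j\in E_F$ to the blocks of $v_i$ and $v_j$. This adds $2k^2h$ edges. Vertices in the same block still have the same neighbors, and so do the right testers of a group.

It remains to compare a left and a right tester of one group. Map the base and tag vertices identically. Map each remaining sensor block on the left to the block with the same slot on the right. To complete the isomorphism, it suffices to give a bijection of the visible elements that preserves both views and the edges between element blocks.

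- For $A_a$, send $v\in V_F$ to $v+a$ and fix $Q_0$. No member of $E_F\cup T$ is visible, so neither side has edges between element blocks.
- For $B_a$, fix $S_a$ and send $e\in Z_a$ to $e+a$. The left side has no such edges, because no member of $Z_a$ has an end in $S_a$. The right side has none, because no member of $E_F\cup T$ is visible.
- For $C_a$, take a color-preserving bijection $K\to T$ that sends the items of the solution to the representatives. It carries the added edges exactly onto the template edges.

Each bijection preserves views, by the table in Sect. 4.2.1. All blocks and groups have at least $k$ vertices, so the resulting graph is k-anonymous. □

### 4.4 Extracting a solution from an anonymization

Suppose that (N) fails. By the choice of $c$, there is a graph $G'$, obtained from $G$ by adding at most $\lambda^2N^2/2$ edges, that has at most $N$ unique vertices. We show that the PSI instance has a solution.

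Write $\Gamma(u)$ and $\Gamma'(u)$ for the neighbor sets of $u$ in $G$ and $G'$. A vertex is *heavy* if it meets more than $\lambda N$ added edges, and *light* otherwise. There are at most $\lambda N$ heavy vertices.

#### 4.4.1 Comparing two neighborhoods

Let $u,u'$ be light testers, and let $\varphi$ be an isomorphism from $Neighbor_{G'}(u)$ to $Neighbor_{G'}(u')$. Call $y\in\Gamma(u)$ *regular* if $y$ is light, $\varphi(y)$ is light, and $\varphi(y)\in\Gamma(u')$. Each condition excludes at most $\lambda N$ vertices. So all but at most $3\lambda N$ vertices of $\Gamma(u)$ are regular.

**Lemma 5** (Alignment) *The map $\varphi$ sends every regular sensor vertex to a sensor vertex with the same slot. Moreover, $u$ and $u'$ belong to the same group.*

*Proof* We first show that most base vertices stay in their blocks. Let $W^*$ be the set of regular base vertices whose image lies in $W$, and put $\eta=10^{-6}$. Since $\Gamma(u')\subseteq W\cup Y$, the bounds (1) give
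$$|W\setminus W^*|\le3\lambda N+|Y|\le44kN\le\eta|W|.$$
Extend $\varphi|_{W^*}$ to a permutation $\psi$ of $W$. Let $\iota(p)$ be the index of the block containing $p\in W$. Call $(p,p')\in W^2$ a *mismatch* if
$$R_{\iota(p)\iota(p')}\ne R_{\iota(\psi(p))\iota(\psi(p'))}.$$
If both vertices of a mismatch lie in $W^*$, then $pp'$ or $\varphi(p)\varphi(p')$ is an added edge. For a fixed $p\in W^*$, this happens for at most $2\lambda N$ vertices $p'$. The number of mismatches is thus at most
$$2\eta|W|^2+2\lambda N|W|\le3\eta r^2M^2 .$$

Form a bipartite multigraph on two copies of $[r]$, with an edge from $\iota(p)$ to $\iota(\psi(p))$ for each $p\in W$. It is $M$-regular, so by König's theorem [18] it splits into $M$ perfect matchings. Regard them as permutations $\pi_1,\dots,\pi_M$. The number of mismatches equals
$$\sum_{\alpha,\alpha'\in[M]}\big|\{(i,j):R_{ij}\ne R_{\pi_\alpha(i)\pi_{\alpha'}(j)}\}\big|.$$
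Suppose that exactly $M_1$ of the permutations move at least $r/100$ points. Lemma 1 gives $10^{-4}r^2M_1M\le3\eta r^2M^2$, that is, $M_1\le0.03M$. So $\psi$ changes the block of at most $M_1r+Mr/100\le0.04|W|$ vertices. Consequently, $\varphi$ keeps at least $0.95|W|$ base vertices in their own blocks.

Now let $y$ be a regular sensor vertex, so that $\varphi(y)\in W\cup Y$. Suppose $\varphi(y)$ is not a sensor vertex with the same slot. By Lemma 2, the base patterns of $y$ and $\varphi(y)$ differ in at least $r/4$ positions. The corresponding blocks contain at least $|W|/5$ vertices $p$ that $\varphi$ keeps in their blocks.

For each such $p$, exactly one of $yp$ and $\varphi(y)\varphi(p)$ is an edge of $G$, so the other is an added edge. Since $y$ and $\varphi(y)$ are light, $|W|/5\le2\lambda N$. This contradicts (1).

Finally, suppose the tags of $u$ and $u'$ differ. Then at least $L/4$ tag slots occur in $\Gamma(u)$ but not in $\Gamma(u')$. Their blocks contain at least $Lm/4>3\lambda N$ vertices, none of which can be regular. This is again a contradiction. □

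A group *passes* if its left tester is light and has, in $G'$, a neighborhood isomorphic to that of a light right tester of the group. A test *passes* if one of its groups does.

**Lemma 6** (Most tests pass) *At most $N/100$ tests fail.*

*Proof* At most $\lambda N+N$ groups have a left tester that is heavy or unique. For every other failing group, choose a *partner* of its left tester, meaning a different vertex with an isomorphic neighborhood.

The partner is not a light tester. If it were, Lemma 5 would make it a right tester of the same group, and the group would pass. So the partner is heavy or lies in $W\cup Y$.

Different groups have different partners, since Lemma 5 forbids two light left testers from having isomorphic neighborhoods. The number of failing groups is therefore at most
$$N+2\lambda N+|W|+|Y|\le(2\Lambda+45)kN=\rho N/100.$$
Each failing test accounts for $\rho$ failing groups. □

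For each passing test, fix a pair of light testers and an isomorphism witnessing that it passes. The next lemma applies to this isomorphism and to its inverse.

**Lemma 7** (Transfer) *Let $u,u'$ be the two fixed testers of a passing test, in either order, with sensor collections $\Sigma,\Sigma'$. Let $\varphi$ be the isomorphism from the neighborhood of $u$ to that of $u'$. Let $y\in\Gamma(u)$ be a copy of an element $x$. Suppose that at most $2\lambda N$ added edges join $y$ to the union of $W$ and the blocks of $\Sigma$. Then $\varphi(y)$ is a copy of an element whose view under $\Sigma'$ equals the view of $x$ under $\Sigma$.*

*Proof* The degree of $y$ in $Neighbor_{G'}(u)$ is at most
$$2\lambda N+|Y|+\lambda N<|W|/4.$$
The three terms count neighbors in $W$, in $Y$, and in $\Gamma'(u)\setminus\Gamma(u)$. Any vertex other than an element vertex has at least $|W|/4$ neighbors in $W\subseteq\Gamma(u')$. Hence $\varphi(y)$ is a copy of some element $x'$.

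Let $\Omega$ be the view of $x$ under $\Sigma$, and let $\Omega'$ be the view of $x'$ under $\Sigma'$. Consider a regular vertex $p$ in a block of $\Sigma$ whose slot lies in $\Omega'\setminus\Omega$. By Lemma 5 and regularity, $\varphi(p)$ lies in the block of $\Sigma'$ with that slot, and so is adjacent to $\varphi(y)$. Thus $yp$ is an edge of $G'$. It is not an edge of $G$, because the slot is outside $\Omega$. It follows that
$$m\,|\Omega'\setminus\Omega|\le3\lambda N+2\lambda N<Lm/4.$$
Property 1 now gives $\Omega'=\Omega$. □

Lemma 7 does not assume that $\varphi(y)$ is light or lies in $\Gamma(u')$. It thus also excludes impersonation of an item by an unrelated vertex that has received many edges.

#### 4.4.2 Two-stage amplification

There are so few items that all their copies could be heavy. The next lemma shows that they nevertheless receive few edges where it matters.

**Lemma 8** (Protecting items) *Each copy of an item has at most $2\lambda N$ added edges to the union of $W$ and the blocks of $\Sigma_0$. Each copy of an item in $V_F$ also has at most $2\lambda N$ added edges to copies of members of $Q_0$.*

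*Proof* Let $x$ be an item. For at most $\lambda N$ values of $a\in P$, the element $x+a$ has a heavy copy.

If $x\in V_F$, Lemma 6 gives an $a$ such that $A_a$ passes and all copies of $x+a$ are light. If $x\in E_F$, choose $a$ such that $B_a$ passes, $x\in Z_a$, and all copies of $x+a$ are light. This is possible by Lemmas 3 and 6, since $N/4-t-N/100-\lambda N>0$.

In the chosen test, let $\varphi$ go from the neighborhood of the right tester $u$ to that of the left tester $u'$. The element $x+a$ is visible on the right with view $\langle w(x)\rangle$. Under $\Sigma_0$, only $x$ has this view. By Lemma 7, $\varphi$ maps the $k$ copies of $x+a$ into, and hence onto, the $k$ copies of $x$.

Let $y$ be a copy of $x+a$. In $G$, it has exactly $2Lm$ neighbors in $\Gamma(u)$. As $y$ and $u$ are light, its degree in $Neighbor_{G'}(u)$ is at most $2Lm+2\lambda N$. The vertex $\varphi(y)$ has the same degree in $Neighbor_{G'}(u')$, and already has $2Lm$ neighbors in $\Gamma(u')$ in $G$. So it has at most $2\lambda N$ added edges to $\Gamma(u')$.

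The set $\Gamma(u')$ contains $W$ and the blocks of $\Sigma_0$. When $x\in V_F$, it also contains all copies of members of $Q_0$. □

**Lemma 9** (No false incidences) *If a copy of $v\in V_F$ and a copy of $e\in E_F$ are adjacent in $G'$, then $v$ is an end of $e$.*

*Proof* Let $y$ and $y'$ be these copies, and suppose $v$ is not an end of $e$. By Lemmas 3 and 6, there are at least
$$N/8-t-N/100\ge N/10$$
values of $a$ such that $B_a$ passes, $v\in S_a$ and $e\in Z_a$.

For each such $a$, let $\varphi$ be the isomorphism of $B_a$ from left to right. By Lemma 8, we may apply Lemma 7 to $y$ and to $y'$. Under $\Sigma(0,a)$, only $v$ has view $\langle w(v)\rangle$, and only $e+a$ has view $\langle w(e)\rangle$. So $\varphi(y)\varphi(y')$ is an edge of $G'$ between a copy of $v$ and a copy of $e+a\in Q_0$.

These edges are absent from $G$, and they are distinct for distinct $a$. Hence the copies of $v$ have at least $N/10$ added edges to copies of members of $Q_0$. Lemma 8 allows at most $2k\lambda N=N/50$, a contradiction. □

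#### 4.4.3 Recovering the solution

*Proof of Theorem 3* Lemma 4 covers yes-instances. Conversely, suppose (N) fails, and let $G'$ be as above.

By Lemma 6, some test $C_a$ passes. Let $\varphi$ be its isomorphism from left to right. Since $\Sigma_{\rm col}\subseteq\Sigma_0$, Lemma 8 lets us apply Lemma 7 to every copy of every item. Thus $\varphi$ sends each such copy to a copy of a template element of the same color. As $|K|=|T|$, every copy of a template element is reached in this way.

For each color $\kappa\in V(H)\cup E(H)$, take one copy of its representative. Its preimage is a copy of an item $x_\kappa$ of color $\kappa$.

Let $ij$ be an edge of $H$. The template edges show that the chosen copy of $x_{ij}$ is adjacent in $G'$ to the chosen copies of $x_i$ and $x_j$. By Lemma 9, both $x_i$ and $x_j$ are ends of the edge $x_{ij}$. They have different colors, so they are distinct and $x_ix_j\in E(F)$. Therefore $(x_i)_{i\in V(H)}$ is a solution. □

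## 5 A reduction for l-diversity

Zhou and Pei [20] pass from anonymity to diversity by giving every vertex its own sensitive value. In our graph, $l$ values are enough.

*Proof of Theorem 2* Build $G$ with $k=l$. Every group has $l$ vertices, and every block size is a multiple of $l$. Partition the vertices into sets of size $l$, each of which is a group or lies within a block. In each set, assign the values $1,\dots,l$ once each.

In a yes-instance, the $2l^2h$ edges of Lemma 4 make all neighborhoods within each set isomorphic. Every isomorphism class is then a union of these sets, so each value is carried by exactly a fraction $1/l$ of it. The resulting graph is l-diverse.

In a no-instance, (N) holds by Theorem 3. This proves the analogue of Theorem 1. An l-diverse graph has no unique vertex, and the complete graph is l-diverse when the $l$ values are equally frequent. The proof of Corollary 1 therefore applies unchanged. □

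## 6 Discussion and conclusions

For every fixed privacy level of at least two, anonymization against neighborhood attacks by edge addition has an NP-hard gap between $n^\varepsilon$ and $\Omega(n^2)$ edges. No vertex labels are needed, and one sensitive bit suffices for 2-diversity. Unless FPT = W[1], publishing the complete graph has the best polynomial-time ratio, in the sense of Corollary 1(b).

These are worst-case statements. The hard networks are dense, and the constant $c$ is very small and has not been optimized. The results are thus consistent with the good performance that Zhou and Pei observed on sparse networks, and they show that a useful guarantee has to exploit some structure of the input. The best ratio on sparse networks is not settled here. Neither is the model in which edges may also be deleted, because Lemma 7 relies on every vertex keeping its original neighbors.
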